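# Arithmetic of correlated Monte Carlo sampling and the sign problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an imaginary field θ is coupled to an integer charge, about $e^{2N\Delta}$ independent samples are needed to resolve an average phase $e^{-N\Delta}$. We determine the number needed when the samples, equally weighted and each in equilibrium, are correlated in the best possible way. We assume that $0<\Delta<\infty$ and that the free energy of the charge is convex, with a power-law minimum. At $\theta=2\pi b/q$ in lowest terms, $q\ge3$, the exponent drops to exactly $2\Delta/\varphi(q)$, where φ is Euler's function. For any algebraic $e^{i\theta}$ it is fixed by a sum of Random Energy Model free energies over the conjugates. For transcendental $e^{i\theta}$ it vanishes. For almost every angle and a quadratic minimum, the logarithm of the optimal length is asymptotic to $cN^{1/3}$, with $c$ explicit. The optimal runs are built from the distribution of the charge, so they establish the limits of sampling without providing an algorithm.

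---

A simulation with a sign problem must extract an average phase of modulus $e^{-N\Delta}$ from $R=e^{\gamma N}$ terms of modulus one. Düring and Kurchan [1] observed that the sampled sum is the partition function of a Random Energy Model (REM) with complex parameters [2,3]. It is correct in the liquid phase of this glass, and swamped by noise in the chaotic phase $\gamma<2\Delta$. The same condition is the standard estimate for the cost of a sign problem [4].

This noise is the square-root fluctuation of a histogram of independent samples. Equilibrium, however, prescribes only the law of each sample, and correlations can help, as they do for antithetic variates [5]. Systematic sampling [6] and rotor walks [7] replace the error $R^{-1/2}$ by $R^{-1}$, which lowers the requirement to $\gamma>\Delta$.

We ask: *how short can a correct run be, if its correlations are chosen optimally?* One might expect the answer $\gamma=\Delta$, since moving one sample changes the sum by order one. Under the assumptions below, this is right only at the four angles $\pi/3,\pi/2,2\pi/3,\pi$.

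**Complex fields:** As in [1], the action is $W_R(s)-i\theta M(s)$, with $W_R$ real and $M$ an integer. We take $0\le M\le N$, fix $0<\theta\le\pi$, and put $z=e^{i\theta}$. Let $P(M)$ be the law of $M$ under the real weight $e^{-W_R}$. The average phase is
$$\Phi=\sum_M P(M)z^M .$$
The size $N$ tends to infinity along any sequence. We assume throughout:

- **(A)** Uniformly in $0\le M\le N$, $\ln P(M)=-NI(M/N)+O(\ln N)$. The function $I$ is continuous and convex on $[0,1]$, and $I(m)\sim\kappa|m-m_o|^p$ as $m\to m_o\in(0,1)$, with $\kappa>0$ and $p\ge2$.
- **(B)** $|\Phi|=e^{-N\Delta+o(N)}$, with $0<\Delta<\infty$.

The letter $C$ denotes constants independent of $N$. The height of a polynomial is the largest modulus of its coefficients.

**Correlated sampling:** A *run* is any random sequence $s_1,\dots,s_R$ in which each configuration has the real Boltzmann law. This includes every stationary Markov chain, reversible or not, with or without auxiliary variables. If $\mathcal N(M)$ is the histogram of the run, the sampled partition function is
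$$\mathcal Z=\sum_M\mathcal N(M)z^M .$$
We identify a histogram with the integer polynomial $\sum_M\mathcal N(M)x^M$.

A sequence of runs *succeeds* if $|\mathcal Z/(R\Phi)-1|\le\epsilon_N$ in every realization, with $\epsilon_N\to0$. It *fails* if the probability that $|\mathcal Z/(R\Phi)-1|\le1/2$ tends to zero. We call $L_N$ the *threshold* if, for every $\epsilon>0$:

- all runs fail when $\ln R\le(1-\epsilon)L_N$;
- some run succeeds whenever $\ln R\ge(1+\epsilon)L_N$.

Every run has $\mathbb E\,\mathcal N(M)=RP(M)$. By Markov's inequality, with probability $1-O(1/N)$,
$$\mathcal N(M)\le N^2RP(M)\qquad\text{for all }M. \tag{1}$$
Conversely, every random histogram with total $R$ and mean $RP$ comes from a run. One lists its entries in uniformly random order, and draws each configuration from the Boltzmann law conditioned on its charge.

**Glasses and conjugates:** The window of charges accessible to $e^{\gamma N}$ samples is the interval $\{m:I(m)\le\gamma\}$. Let $w(\gamma)$ be its length, and put
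$$g_\gamma(h)=\max_{I(m)\le\gamma}\,[\gamma-I(m)+hm].$$
This is $N^{-1}$ times the logarithm of the REM partition function of [1] at a real field $h$. The glass is frozen when the constraint $I\le\gamma$ is active.

Suppose $z\ne-1$ is algebraic. Write its primitive integer minimal polynomial as
$$F(x)=a\prod_{i=1}^d(x-z_i),\qquad a\ge1,\quad z_1=z,\quad z_2=\bar z,$$
and put $h_i=\ln|z_i|$. Since $1/z=\bar z$ is a root, the roots are stable under inversion, so $\sum_ih_i=0$. Define
$$T(\gamma)=\frac12\Big[w(\gamma)\ln a+\sum_{i=3}^d g_\gamma(h_i)\Big].$$
This function is continuous and nondecreasing, and $T(0)=0$.

**Theorem.** *Assume (A) and (B).*

- **(a) Algebraic $z$.** *The threshold is $\gamma_cN$. Here $\gamma_c=\Delta$ if $z=-1$, and otherwise $\gamma_c$ is the unique solution of*
$$\gamma_c+T(\gamma_c)=\Delta. \tag{2}$$
*In particular, $\gamma_c=2\Delta/\varphi(q)$ when $\theta=2\pi b/q$ in lowest terms and $q\ge3$.*

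- **(b) Transcendental $z$.** *For every $\gamma>0$, some run succeeds whenever $R\ge e^{\gamma N}$.*

- **(c) Generic $z$.** *Outside a null set of angles, which depends only on $p$, the threshold is*
$$L_N=\Big(\frac{p+1}{p}\,\Delta\Big)^{p/(p+1)}(\kappa N)^{1/(p+1)} . \tag{3}$$

For $\gamma<\Delta$, a correct $\mathcal Z$ is an exponentially small, nonzero value of an integer polynomial obeying (1). The lower bounds limit how small such a value can be. For the upper bounds, we use small values to correct a histogram without biasing it.

**Correcting a histogram:** The following error feedback is in the spirit of noise-shaping quantization [8]. For $D\ge1$, a *$D$-ladder* is a list $Q_1,\dots,Q_K$ of integer Laurent polynomials with
$$|Q_1(z)|\ge 1/D,\qquad |Q_j(z)|\ge|Q_{j-1}(z)|/D .$$
We write $Q_{j,M}$ for the coefficient of $x^M$ in $Q_j$.

**Lemma 1.** *Let $z\neq-1$, and take a $D$-ladder.*

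*(i) For every $r\in\mathbb C$ there is a random polynomial*
$$S=(1-x)\sum_{j=1}^K(A_j+B_jx)Q_j,$$
*with integers $|A_j|,|B_j|\le CD(1+|r|)$, such that always $|r-S(z)|\le4|Q_K(z)|$. The mean of $S$ is a real-linear function of $r$.*

*(ii) Suppose that $K\le N^2$ and that, for all $j$ and all integers $M$,*
$$N^4D\,|Q_{j,M}|\le R\min\{P(M),P(M+1),P(M+2)\}. \tag{4}$$
*Then, for large $N$, some run of length $R$ always has $|\mathcal Z-R\Phi|\le4|Q_K(z)|$.*

*Proof.* (i) Put $r_0=r$. Since $1,z$ is a real basis of $\mathbb C$, there are unique reals $\alpha_j,\beta_j$ with
$$r_{j-1}=(1-z)(\alpha_j+\beta_jz)Q_j(z).$$
They have modulus at most $C|r_{j-1}|/|Q_j(z)|$. Round them at random, without bias, to neighbouring integers $A_j,B_j$, and set
$$r_j=r_{j-1}-(1-z)(A_j+B_jz)Q_j(z).$$
Then $|r_j|\le4|Q_j(z)|$, which gives both bounds. Also $\mathbb E\,r_j=0$ for $j\ge1$, so $A_j,B_j$ have mean zero for $j\ge2$. The means of $A_1,B_1$ are linear in $r$.

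(ii) Start with systematic sampling. Cut $[0,R)$ into intervals of lengths $RP(M)$, and let $\mathcal N_0(M)$ count the points of a uniformly shifted copy of $\mathbb Z$ in each. This histogram has total $R$ and mean $RP$, and $|\mathcal N_0(M)-RP(M)|<1$. Its error $r=\sum_M\mathcal N_0(M)z^M-R\Phi$ therefore satisfies
$$\mathbb E\,r=0,\qquad |r|\le N+1. \tag{5}$$
Take $S$ from (i) and put $\mathcal N=\mathcal N_0-S$. The total is unchanged because $S(1)=0$, and the mean is unchanged because $\mathbb E\,S=0$.

By (4), the coefficients obey $|S_M|\le CRP(M)/N$. If $S_M\ne0$, this forces $RP(M)\ge N/C$, and then
$$\mathcal N(M)\ge(1-C/N)RP(M)-1\ge0 .$$
So $\mathcal N$ is the histogram of a run. ∎

**Algebraic angles:** Let $\mathcal B_\gamma$ be the set of integer polynomials $\sum_{M=0}^Nc_Mx^M$ with
$$|c_M|\le e^{N[\gamma-I(M/N)]}.$$
Their coefficients vanish outside the window $I\le\gamma$. The lower bound in the next lemma is Liouville's argument, familiar for Bernoulli convolutions and sums of roots of unity [9]. We need the fact that it is attained for this profile of coefficients.

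**Lemma 2.** *Let $z\ne-1$ be algebraic and $\gamma>0$. The least nonzero value of $|Q(z)|$ on $\mathcal B_\gamma$ is $e^{-NT(\gamma)+o(N)}$. This remains true if we require $\deg Q\le N-2$.*

*Proof.* Let $Q\in\mathcal B_\gamma$ with $Q(z)\neq0$. After division by a power of $x$, its degree is at most $Nw(\gamma)$, and its resultant with $F$ is a nonzero integer. Since $\prod_i|z_i|=1$,
$$1\le a^{Nw(\gamma)}\prod_{i=1}^d|Q(z_i)|\le a^{Nw(\gamma)}|Q(z)|^2\prod_{i=3}^d(N+1)e^{Ng_\gamma(h_i)} .$$
This is the lower bound.

For the upper bound, fix $0<\gamma'<\gamma$. The integers $0\le M\le N-2$ with $I(M/N)\le\gamma'$ form an interval
$$\Omega=\{M_-,\dots,M_-+n\},\qquad n=Nw(\gamma')+O(1).$$
We first choose the values of $Q$ at the conjugates, and then reduce its coefficients.

The vectors $(Q(z_i))_{i\le d}$, for real $Q$, form a real space of dimension $d$. Those coming from integer $Q$ supported in Ω form a lattice. For $k\ge d$, Gauss's lemma shows that an integer multiple $cz^k$ lies in the integer span of $1,\dots,z^{k-1}$ exactly when $a$ divides $c$. Each additional power thus divides the covolume by $a$. Multiplication by $x^{M_-}$ preserves volume, so the lattice has covolume $Ca^{-n}$.

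Minkowski's convex body theorem now gives an integer polynomial $Q^0$, supported in Ω, whose values $y_i=Q^0(z_i)$ are not all zero and satisfy
$$|y_1|=|y_2|\le Ce^{-NT(\gamma')},\qquad |y_i|\le e^{Ng_{\gamma'}(h_i)}\quad(i\ge3).$$
The $y_i$ are conjugates, so $y_1\ne0$. Since $T\ge0$, the bound $|y_i|\le Ce^{Ng_{\gamma'}(h_i)}$ holds for every $i$.

Let $m_i$ be a maximizer in $g_{\gamma'}(h_i)$. Choose integers $M_i=Nm_i+O(1)$ with $M_i$ and $M_i+d-1$ in Ω, making the same choices for complex conjugate roots. The interpolating polynomial
$$Y(x)=\sum_{i=1}^dy_i\Big(\frac x{z_i}\Big)^{M_i}\frac{F(x)}{F'(z_i)(x-z_i)}$$
is real, is supported in Ω, and has $Y(z_i)=y_i$. Its $i$-th term involves only the powers $M_i\le M<M_i+d$, with coefficients at most
$$C|y_i|e^{-h_iM_i}\le e^{N[\gamma'-I(M/N)]+o(N)} .$$

We have $Q^0-Y=FG$, with $G$ real and supported in $[M_-,M_-+n-d]$. Round the coefficients of $G$ to the nearest integers, obtaining $G^0$, and put
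$$Q=Q^0-FG^0=Y+F\,(G-G^0).$$
This is an integer polynomial supported in Ω, and its coefficients differ from those of $Y$ by $O(1)$. Hence $Q\in\mathcal B_\gamma$ for large $N$, and $Q(z)=y_1$. Now let $\gamma'\uparrow\gamma$. ∎

*Proof of (a).* At $z=-1$ the sum $\mathcal Z$ is an integer, so all runs fail if $R|\Phi|\to0$. By (5), systematic sampling succeeds if $R|\Phi|/N\to\infty$. This gives $\gamma_c=\Delta$.

Let $z\ne-1$. Suppose $R\le e^{\gamma N}$, and take $\gamma<\gamma'<\gamma_c$. By (1), $\mathcal N\in\mathcal B_{\gamma'}$ with probability tending to one. Then either $\mathcal Z=0$ or
$$|\mathcal Z/(R\Phi)|\ge e^{N[\Delta-\gamma-T(\gamma')]-o(N)}\to\infty .$$
So the run fails.

Suppose instead that $R\ge e^{(\gamma_c+2\epsilon)N}$. Choose $0=\gamma_0<\gamma_1<\dots<\gamma_K=\gamma_c$, independent of $N$, with $T(\gamma_j)-T(\gamma_{j-1})<\epsilon$. Lemma 2 gives $Q_j\in\mathcal B_{\gamma_j}$, of degree at most $N-2$, with $|Q_j(z)|=e^{-NT(\gamma_j)+o(N)}$. These form an $e^{\epsilon N}$-ladder satisfying (4). Lemma 1 gives a run with error at most $e^{N(\gamma_c-\Delta)+o(N)}=o(R|\Phi|)$.

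For a primitive $q$-th root of unity, $a=1$, $d=\varphi(q)$ and all $h_i=0$. Then $T(\gamma)=(d-2)\gamma/2$, and (2) gives $\gamma_c=2\Delta/\varphi(q)$. ∎

**Transcendental angles:** We use Dirichlet's box principle: among $n\ge2$ points in a disc of radius ρ, two lie within $C\rho/\sqrt n$. In particular, at every angle some nonzero integer polynomial of degree at most $k$ and height at most $H$ has
$$|Q(z)|\le C(k+1)H^{(1-k)/2}. \tag{6}$$

*Proof of (b).* Choose $\delta>0$ with $m_o+3\delta<1$ and $I(m_o+3\delta)\le\gamma/4$. By (6), for suitable constants $k$ and $H_0$, there are two nonzero integer polynomials of modulus at most $e^{-(\Delta+1)N}$ at $z$:

- $U$, of degree at most $k$ and height at most $e^{\gamma N/4}$;
- $V$, of degree at most $\delta N$ and height at most $H_0$.

A primitive irreducible common factor has degree at most $k$, leading coefficient at most $H_0$, and roots of modulus at most $H_0+1$. It therefore belongs to a finite list independent of $N$. Since $z$ is transcendental, its modulus at $z$ is bounded below.

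Remove all such factors from $U$, with their multiplicities. This multiplies $|U(z)|$ by at most a constant. The same holds for the height, since in bounded degree the height of a factor is at most a constant times that of the polynomial. Now $U$ and $V$ are coprime, and they are nonconstant because their values are small.

Write $1=XU+YV$ with real polynomials $X,Y$, where $\deg X<\deg V$ and $\deg Y<\deg U$. Let brackets denote rounding of coefficients to the nearest integers. For $1\le j\le K=\lceil\Delta N\rceil$, put
$$Q_j=[e^{-j}X]\,U+[e^{-j}Y]\,V .$$
Then $Q_j-e^{-j}=E_1U+E_2V$, where $E_1,E_2$ are the rounding errors. So $Q_j$ has degree at most $2\delta N$ and height $O(e^{\gamma N/4})$, and
$$Q_j(z)=e^{-j}+O(Ne^{-(\Delta+1)N}).$$
The polynomials $x^{\lceil Nm_o\rceil}Q_j$ form a 3-ladder satisfying (4). Lemma 1 gives a run with error $O(e^{-\Delta N})=o(R|\Phi|)$. ∎

**The generic case:** Put $\ell=N^{1/(p+1)}$. For $u,v>0$, let $\mathcal G(u,v)$ be the set of integer Laurent polynomials $\sum_kc_kx^k$ with
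$$\sum_k|c_k|\exp\big(Nv^{1-p}|k/N|^p\big)\le e^{u\ell}.$$
These sets increase with $u$ and $v$. The function $v^{1-p}|k|^p$ is convex and homogeneous of degree one in $(k,v)$, hence subadditive. It follows that
$$\mathcal G(u,v)\,\mathcal G(u',v')\subset\mathcal G(u+u',v+v'). \tag{7}$$

Put $n=u^{1/p}v^{1-1/p}\ell^p$. Membership in $\mathcal G(u,v)$ implies $|c_k|\le e^{u\ell(1-|k/n|^p)}$, so the support lies in $|k|\le n$. The same bounds divided by $2n+1$ imply membership. Summing their logarithms gives
$$\ln|\mathcal G(u,v)|=2N\sigma(u,v)+o(N),\qquad \sigma(u,v)=\frac p{p+1}\,u^{1+1/p}v^{1-1/p}. \tag{8}$$

If these values were spread evenly in the plane, their spacing would be $e^{-N\sigma+o(N)}$. This is the kind of count that locates the transition in number partitioning [10]. Justifying it requires a weighted, growing-degree analogue of Sprindžuk's theorem [11]. The published degree-uniform estimates that we know of [12] lose a constant factor in the exponent, so we prove what we need directly. The pairing of a covering argument with a Remez-type inequality is borrowed from Kleinbock and Margulis [13].

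We use the Turán–Nazarov inequality [14]. If a Laurent polynomial $Q$ has at most $m+1$ terms, and $E$ is a subset of positive measure of an arc Γ of the unit circle, then
$$\sup_\Gamma|Q|\le\big(C_0|\Gamma|/|E|\big)^m\sup_E|Q|, \tag{9}$$
where $C_0$ is an absolute constant.

**Lemma 3.** *Let $\mathcal F$ be a set of nonzero integer Laurent polynomials with at most $m+1$ terms, and let $0<\eta,\delta<1$. Suppose that at every angle some member has modulus below η. Then, outside a set of angles of measure at most $4\pi C_0\delta$, some member satisfies*
$$\eta\,\delta^m\le|Q(z)|<\eta .$$

*Proof.* By Parseval's identity, each member has modulus at least one somewhere on the circle. Every component Γ of $\{|Q|<\eta\}$ is thus an open arc with $\sup_\Gamma|Q|=\eta$. These arcs cover the circle. Take a minimal finite subcover. No point lies in three of its arcs, so their total length is at most $4\pi$. By (9), the part of each arc Γ where its own polynomial has modulus below $\eta\delta^m$ has measure at most $C_0\delta|\Gamma|$. Remove these parts. ∎

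**Lemma 4.** *For almost every θ, the following hold for all $u,v>0$.*

*(i) If $0<\sigma'<\sigma(u,v)$, then for large $N$ the set $\mathcal G(u,v)$ contains an $e^{o(\ell)}$-ladder with $K=O(N)$ and $|Q_K(z)|=e^{-N\sigma'+o(N)}$.*

*(ii) Every nonzero $Q\in\mathcal G(u,v)$ has $|Q(z)|\ge e^{-N\sigma(u,v)-o(N)}$, uniformly in $Q$.*

*Proof.* (i) Choose positive rationals $u'<u$, $v'<v$ and $\sigma''$ with $\sigma'<\sigma''<\sigma(u',v')$. The exceptional set below depends only on these rationals and on $p$, so one null set serves for all parameters.

Put $n_i=\ell^{\,p-i/3}$, and let $i_*$ be the first index with $p-i/3<1$. We define families $\mathcal F_i$ and depths $t_i$:

- $\mathcal F_0=\mathcal G(u',v')\setminus\{0\}$, and $t_0=N\sigma''$.
- For $1\le i\le i_*$, $\mathcal F_i$ consists of the nonzero integer polynomials of degree at most $n_i$ and height at most $e^{\sqrt\ell}$, and $t_i=n_i\sqrt\ell/3$.

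Members of $\mathcal F_i$ have at most $m_i+1$ terms, with $m_i=O(n_i)$. For large $N$, at every angle some member has modulus below $e^{-t_i}$. For $i\ge1$ this follows from (6). For $i=0$, apply the box principle and (8) to $\mathcal G(u'-\epsilon,v')$ with ε small; differences of its members lie in $\mathcal G(u',v')$.

Apply Lemma 3 with $\delta=N^{-3}$ and $\eta=e^{-t}$, for each $i$ and each integer $1\le t\le t_i$. The excluded angles have total measure $O(N^{-2})$. By the Borel–Cantelli lemma, almost every angle is excluded for only finitely many $N$.

At such an angle, for large $N$ and every real $t\in[0,t_i]$, some $Q\in\mathcal F_i$ satisfies
$$0\le t+\ln|Q(z)|\le3m_i\ln N+1. \tag{10}$$
Indeed, take $Q=1$ if $t$ is at most the right side. Otherwise use Lemma 3 at the integer $\lfloor t-3m_i\ln N\rfloor$.

Since $n_i\ln N=o(t_{i+1})$, the remainder in (10) can serve as the value of $t$ for the next family. Start from an integer $1\le j\le K=\lfloor N\sigma'\rfloor$, and multiply the $i_*+1$ polynomials obtained in this way. The product $Q_j$ satisfies
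$$\ln|Q_j(z)|=-j+O(n_{i_*}\ln N)=-j+o(\ell),$$
uniformly in $j$. For $i\ge1$ and any fixed $\epsilon>0$, we have $\mathcal F_i\subset\mathcal G(\epsilon,\epsilon)$ for large $N$, because $n_i=o(\ell^p)$. So $Q_j\in\mathcal G(u,v)$ by (7).

(ii) Take an angle other than π at which (i) holds. Suppose that, for some $\sigma''>\sigma(u,v)$ and infinitely many $N$, a nonzero $Q\in\mathcal G(u,v)$ has $|Q(z)|\le e^{-N\sigma''}$. Choose $\delta>0$ with
$$\sigma_1:=\sigma(u+\delta,v+\delta)<\sigma''.$$
The set $\mathcal X=Q\cdot\mathcal G(\delta,\delta)$ lies in $\mathcal G(u+\delta,v+\delta)$ and has $e^{2N\sigma(\delta,\delta)+o(N)}$ members. For large $N$, each has modulus at most $e^{-N\sigma_1}$ at $z$.

Fix $0<\sigma'<\sigma_1$ and $\epsilon>0$. Apply Lemma 1(i) to the ladder that part (i) provides in $\mathcal G(u+\delta,v+\delta)$. Every point of the unit disc then lies within $\rho=e^{-N\sigma'+o(N)}$ of the value of a member of $\mathcal G(u+\delta+\epsilon,v+\delta+\epsilon)$. Approximating a grid of spacing $3\rho$ gives a set $\mathcal Y$ of $e^{2N\sigma'+o(N)}$ such members, with values at least ρ apart.

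Since $\rho>2e^{-N\sigma_1}$, the sums $X+Y$ with $X\in\mathcal X$ and $Y\in\mathcal Y$ are all distinct. They lie in $\mathcal G(u+\delta+2\epsilon,v+\delta+\epsilon)$, so (8) gives
$$\sigma(\delta,\delta)+\sigma'\le\sigma(u+\delta+2\epsilon,v+\delta+\epsilon).$$
Letting $\epsilon\downarrow0$ and $\sigma'\uparrow\sigma_1$ yields $\sigma(\delta,\delta)\le0$, a contradiction. ∎

*Proof of (c).* Put $v_o=\kappa^{-1/(p-1)}$ and $M_o=\lfloor Nm_o\rfloor$. The quantity (3) equals $u_c\ell$, where $\sigma(u_c,v_o)=\Delta$. By (A), uniformly for $k=O(\ell^p)$,
$$\ln P(M_o+k)=-Nv_o^{1-p}|k/N|^p+o(\ell). \tag{11}$$

Suppose $\ln R\le u\ell$, and take $u<u'<u_c$. On the event (1), occupied bins have $NI(M/N)=O(\ell)$, hence $M-M_o=O(\ell^p)$. By (11), $x^{-M_o}\mathcal N$ is then a nonzero member of $\mathcal G(u',v_o)$. Lemma 4(ii) gives
$$|\mathcal Z/(R\Phi)|\ge e^{N[\Delta-\sigma(u',v_o)]-o(N)}\to\infty,$$
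so the run fails.

Suppose instead that $\ln R\ge u\ell$ with $u>u_c$. Take $u_c<u'<u$ and $\Delta<\sigma'<\sigma(u',v_o)$. Multiply the ladder of Lemma 4(i) in $\mathcal G(u',v_o)$ by $x^{M_o}$. By (11), it satisfies (4). Lemma 1 gives a run with error at most $e^{-N\sigma'+o(N)}=o(|\Phi|)$. ∎

**Local dynamics:** The same lengths suffice for a stationary run whose charge changes by at most one at each step, if we ask only for success with probability tending to one.

To see this, let Ω be the interval where $NI(M/N)\le\ln R-\ln^2N$. Start from the histogram $\lfloor RP(M)\rfloor$ on Ω, and put the missing samples at $M_o$. Their number, and the initial error $|r|$, are at most $e^{O(\ln^2N)}$. At $z=-1$ no correction is needed. In the other cases (4) held with a spare factor $e^{c\ell}$ for some $c>0$, which absorbs this error. Any outcome of Lemma 1(i) therefore gives a correct histogram $\mathcal N$, equal to $(1+o(1))RP(M)$ uniformly on Ω and zero elsewhere.

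Arrange its entries in a closed sweep, up through Ω and back down, and start at a uniformly random position. Choose $\delta_N\to0$ with $(1-\delta_N)\mathcal N\le RP$, and use this sweep with probability $1-\delta_N$. Otherwise, stay at a single charge drawn from the law proportional to $RP-(1-\delta_N)\mathcal N$. Each charge then has exactly the law $P$.

**An example: the mean-field ferromagnet:** Take the model of [1], with $M$ the number of up spins, so that $\theta=2|h_I|$. Assumption (A) holds for $\beta J\le1$. The exponent is $p=2$, except at the Curie point in zero real field, where $p=4$ and $\kappa=4/3$. Wherever (B) holds, the generic threshold is therefore of order $N^{1/3}$ away from that point, and of order $N^{1/5}$ at it.

For free spins in zero real field, (B) holds exactly for $\theta<\pi$, with $\Delta=-\ln\cos(\theta/2)$, and $\kappa=2$. The theorem gives:

| Angle | Independent samples, $2\Delta$ | Optimal run, $\gamma_c$ |
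|---|---|---|
| $2\pi/3$ | 1.386 | 0.693 |
| $4\pi/5$ | 2.349 | 0.587 |
| $6\pi/7$ | 3.005 | 0.501 |
| $10\pi/11$ | 3.899 | 0.390 |
| $e^{i\theta}=(3+4i)/5$ | 0.223 | 0.008 |

Along the first four rows the average phase gets smaller, yet the optimal run gets shorter. In the last row $F=5x^2-6x+5$, and (2) reads $2\gamma_c+w(\gamma_c)\ln5=2\Delta$, so the threshold depends on the width of the sampled window. For almost every angle the threshold is $(9\Delta^2N/2)^{1/3}$.

**Conclusions:** Under (A) and (B), the chaotic boundary $\gamma=2\Delta$ can be crossed at every angle by correlating the samples. What remains is an obstruction due to the integrality of the histogram. At an algebraic angle, a histogram cannot give a very small nonzero sum unless it has a wide support or large sums at the conjugate fields, and the glass of [1] limits both. At a generic angle, the only limit is the number of available histograms.

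These results concern the partition function estimated with equal weights, and the optimal runs use the law $P(M)$. Short runs must also be tuned to the angle. By (9), a histogram in $\mathcal B_\gamma$ can have $|\mathcal Z|\le Re^{-N\Delta_0}$ only on a set of angles of measure at most $2\pi C_0e^{-\Delta_0/w(\gamma)}$.

The theorem thus gives the strongest lower bound on the length of such a run that follows from equilibrium alone. An exponential lower bound at a transcendental $e^{i\theta}$ has to use further information about the sampler.

**References**

[1] G. Düring and J. Kurchan, *Statistical mechanics of Monte Carlo sampling and the sign problem*, arXiv:1004.1335.

[2] B. Derrida, Phys. Rev. B **24**, 2613 (1981); Physica A **177**, 31 (1991).

[3] Z. Kabluchko and A. Klimovsky, *Complex random energy model: zeros and fluctuations*, arXiv:1201.5098.

[4] M. Troyer and U.-J. Wiese, Phys. Rev. Lett. **94**, 170201 (2005); D. Hangleiter, I. Roth, D. Nagaj and J. Eisert, arXiv:1906.02309.

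[5] J. M. Hammersley and K. W. Morton, Proc. Cambridge Philos. Soc. **52**, 449 (1956).

[6] W. G. Madow, Ann. Math. Statist. **20**, 333 (1949).

[7] A. E. Holroyd and J. Propp, Contemp. Math. **520**, 105 (2010).

[8] C. S. Güntürk, Comm. Pure Appl. Math. **56**, 1608 (2003); P. Deift, C. S. Güntürk and F. Krahmer, arXiv:1001.5079.

[9] A. M. Garsia, Trans. Amer. Math. Soc. **102**, 409 (1962); G. Myerson, Amer. Math. Monthly **93**, 457 (1986).

[10] S. Mertens, Phys. Rev. Lett. **81**, 4281 (1998); C. Borgs, J. Chayes and B. Pittel, Random Structures Algorithms **19**, 247 (2001).

[11] V. G. Sprindžuk, *Mahler's Problem in Metric Number Theory* (American Mathematical Society, 1969).

[12] M. Amou and Y. Bugeaud, Mathematika **54**, 83 (2007).

[13] D. Kleinbock and G. Margulis, Ann. of Math. **148**, 339 (1998).

[14] F. L. Nazarov, St. Petersburg Math. J. **5**, 663 (1994).
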